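# Square-Root Dimension Dependence for Constrained Langevin Sampling with a Membership Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a smooth, strongly log-concave distribution on $\mathbb R^d$ with condition number $\kappa$, conditioned on an arbitrary convex set of probability at least $p$. The set is accessible only through membership tests. We introduce a Metropolis-adjusted Langevin chain whose proposal is drawn from a random low-dimensional section of the set. Starting from a known interior ball, the resulting sampler reaches total variation error $\varepsilon$ with $\tilde O\{\kappa\sqrt d\,\mathrm{polylog}(1/(p\varepsilon))\}$ gradient and membership queries. The shape of the set enters only through logarithms. Earlier bounds for general convex sets in this model are quadratic in $d$ at fixed inner radius, or proportional to $1/p$. Ours is sublinear in $d$ even when $p=\exp(-d^{c})$, for a universal $c>0$.

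**Keywords:** constrained sampling; Langevin Monte Carlo; membership oracle; mixing time; random sections

## 1. Introduction

Truncated data and restricted parameter spaces lead to densities proportional to $e^{-U(x)}I(x\in\mathcal X)$. Throughout, $U$ is $m$-strongly convex and $L$-smooth, $\kappa=L/m$, and $\mathcal X$ is convex.

Zhu [1] analysed the Metropolis-adjusted Langevin algorithm (MALA) that rejects infeasible proposals. This algorithm needs only a membership test for $\mathcal X$. The main theorem of [1] treats a Euclidean ball of radius $R$ and bounds the mixing time from a $\beta$-warm start by

$$O\Big\{\kappa d\,(LR^2)^{3/4}\log\frac{\log\beta}{\varepsilon}\Big\},\qquad\text{under hypotheses that include } LR^2\ge(12\kappa^2d)^8. \tag{1}$$

The leading factor is therefore at least $\kappa^{13}d^7$. The proof centres the ball at the minimizer of $U$, so the ball carries almost all of the unconstrained mass.

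Other work falls into three groups. The first assumes stronger access to $\mathcal X$. Projections, proximal maps or separating hyperplanes are used in [2–5]. The samplers of [6,7] call an oracle that draws a Gaussian restricted to $\mathcal X$, and Liu and Chewi [7] need only $\tilde O(\kappa\sqrt d)$ calls. For a general set, each call is itself a $d$-dimensional constrained sampling problem.

The second group uses membership tests alone. When $L$, $m$ and the inner radius $r$ are of order one, its best bounds are $\tilde O(d^2)$ from a warm start [8–10]. These bounds grow polynomially in $1/r$ unless the set is first rounded. For uniform sampling from unrestricted convex bodies, a sublinear number of tests is impossible; see [11].

The third approach samples without the constraint and discards infeasible draws. An unconstrained draw costs $\tilde O(\kappa\sqrt d)$ queries by [12–14] and $\tilde O(\kappa d^{1/5})$ by [15]. For $\kappa\le2$ and fixed accuracy it costs $d^{o(1)}$ [16]. However, a set of probability $p$ requires about $1/p$ draws.

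We show that, for every convex set, the factor $1/p$ can be replaced by a power of $\log(1/p)$ while the dimension dependence stays at $\sqrt d$. We use the same oracles as the main theorem of [1]. The algorithm takes a Langevin step to an auxiliary centre, builds a random flat through that centre and the current point, and proposes a uniform feasible point from a bounded piece of the flat. A flat of dimension about $\log^2(1/p)$ suffices, so the proposal is cheap.

Several ingredients have precedents. Proposals through an auxiliary centre appear in [6,7,17,18]. Resampling on a random low-dimensional set underlies hit-and-run [19] and elliptical slice sampling [20]. Our Lemma 1 uses the comparison with exact Hamiltonian flow from [12]. Lemma 2 is a Gaussian counterpart of the subspace sampling theorem of Klartag and Regev [21], which also rests on hypercontractivity. The conductance framework comes from [22], and annealing on a cone in one extra dimension follows [23].

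Section 2 fixes the problem, Section 3 gives the algorithms, and Section 4 states the results. Appendix A lists the published facts that we use, and Appendix B contains the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball and $I(\cdot)$ for an indicator. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\gamma_{z,s}=\mathcal N(z,s^2I_d)$. The letter $C$ and the constants in $O(\cdot)$ are universal, and $\tilde O$ hides logarithmic factors.

## 2. Preliminaries and Problem Set-Up

### 2.1. Markov Chains and Mixing

Let $\mathcal T$ be a Markov kernel with stationary law $\Pi^*$. A law $\mu_0$ is *$\beta$-warm* if $\mu_0\le\beta\Pi^*$ as measures. In that case every $\mu_0\mathcal T^k$ is also $\beta$-warm. The mixing time and the stationary flow out of a set $A$ are

$$\tau(\varepsilon;\mu_0,\Pi^*)=\min\{k:\|\mu_0\mathcal T^k-\Pi^*\|_{\rm TV}\le\varepsilon\},\qquad \omega(A)=\int_A\mathcal T(x,A^c)\,\Pi^*(dx).$$

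### 2.2. Problem Set-Up

Let $\Pi$ have density $\pi\propto e^{-U}$ on $\mathbb R^d$. The target is $\Pi^*=\Pi(\cdot\mid\mathcal X)$.

**Assumption 1.** $U\in C^2(\mathbb R^d)$ and $mI_d\preceq\nabla^2U\preceq LI_d$, with known $0<m\le L$.

**Assumption 2.** $\mathcal X$ is closed and convex, and $\Pi(\mathcal X)\ge p$ for a known $p>0$.

The set may be unbounded, nonsmooth or very thin, and it need not contain the minimizer of $U$. A *first-order query* returns $(U(x),\nabla U(x))$, and a *membership query* returns $I(x\in\mathcal X)$.

### 2.3. MALA with Rejection

The chain of [1] proposes $y\sim\mathcal N\{x-h\nabla U(x),2hI_d\}$. It stays at $x$ if $y\notin\mathcal X$ and otherwise applies the Metropolis–Hastings test. Its proposal can be generated in two halves:

$$z\sim\mathcal N\{x-h\nabla U(x),hI_d\},\qquad y\sim\mathcal N(z,hI_d).$$

We keep the first half, with a randomized step size, and replace the second.

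## 3. The Constrained Langevin Algorithms

### 3.1. Constrained Langevin Algorithm via Random Sections

Let $\upsilon$ be the uniform law on $\mathbb B(0,\sqrt h)\subset\mathbb R^q$. For $z\in\mathbb R^d$ and $G\in\mathbb R^{d\times q}$, define the convex section

$$\mathcal S(z,G)=\{a\in\mathbb R^q:|a|\le\sqrt h,\ z+Ga\in\mathcal X\}.$$

With $x=z+Ga$, define the weight

$$W(z,G,a)=\exp\Big\{U(z)-U(x)+(x-z)^{\rm T}\nabla U(x)-\frac{|a|^2}{2}|\nabla U(x)|^2\Big\}. \tag{2}$$

**Algorithm 1. One step of the section MALA from $x\in\mathcal X$**

With probability $1/2$, stay at $x$. Otherwise:

1. *Langevin step.* Draw $a\sim\upsilon$ and $\xi\sim\gamma$ independently. Set $z=x-|a|^2\nabla U(x)+|a|\xi$.
2. *Section step.* Draw a $d\times q$ matrix $\Xi$ of independent standard Gaussians. Set $G=\Xi+(x-z-\Xi a)a^{\rm T}/|a|^2$, so that $z+Ga=x$.
3. *Proposal step.* Draw $a'$ uniformly from $\mathcal S(z,G)$. If this set has volume zero, stay at $x$.
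4. *Accept-reject step.* Move to $z+Ga'$ with probability $\min\{1,W(z,G,a')/W(z,G,a)\}$. Otherwise stay at $x$.

The term $U(z)$ cancels in Step 4, so an iteration needs at most one new first-order query.

For warmness $\beta\ge1$ and tolerance $\varepsilon\in(0,1)$, we choose

$$\ell=2\log\frac{C_0\kappa d\beta}{p\varepsilon},\qquad q=\lceil2500\,\ell^2\rceil,\qquad h=\frac{c_0}{L(\sqrt{d\ell}+\ell)},\qquad K=\Big\lceil\frac{2\cdot4000^2}{mh}\log\frac{2\beta}{\varepsilon}\Big\rceil. \tag{3}$$

Here $c_0\in(0,1]$ is the universal constant of Lemma 1 and $C_0=12000/\sqrt{c_0}$.

### 3.2. Implementation with Membership Queries

One membership query to $\mathcal X$ decides membership in $\mathcal S(z,G)$. Step 3 can therefore use a classical convex-body sampler in dimension $q$.

**Algorithm 2. The implemented section MALA**

1. Set $\delta=\varepsilon/(2K)$ and $\rho=q^{-1}e^{-\ell}(p\delta/\beta)^2$.
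2. Run $K$ steps of Algorithm 1. In each Step 3, call the sampler of Fact A5 with accuracy $\delta$, presumed inner ball $\mathbb B(a,\rho\sqrt h)$ and outer ball $\mathbb B(a,2\sqrt h)$.
3. Whenever that sampler exceeds its budget or returns an infeasible point, stay at the current state.

An infeasible input is returned unchanged.

### 3.3. Initialization from an Interior Ball

Suppose that $\mathbb B(x^*,r)\subset\mathcal X$ for known $x^*$ and $r>0$. Put

$$D=d+\frac{|\nabla U(x^*)|^2}{m},\qquad \Lambda=\log\Big\{\frac{\kappa D}{p\varepsilon}\Big(3+\frac1{r\sqrt m}\Big)\Big\}. \tag{4}$$

Rescale space so that $m=1$. For $\eta>0$, define

$$\mathcal K_\eta=\Big\{(x,y)\in\mathbb R^d\times[0,\infty):\ x^*+\frac{x-x^*}{1+\eta y}\in\mathcal X\Big\}.$$

The condition says that the gauge of $\mathcal X-x^*$ at $x-x^*$ is at most $1+\eta y$. Hence $\mathcal K_\eta$ is closed and convex.

**Algorithm 3. The section MALA without a warm start**

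Let $\delta_0=c_1e^{-2\Lambda}$ for a small universal $c_1>0$, and set

$$b=\Big\{2\log\frac1{p\delta_0}\Big\}^{1/2},\qquad \eta_i=2^{-i}\,\frac{2D(1+1/r)}{\delta_0^2}.$$

Let $n$ be the first index with $\eta_n\le\delta_0/(Db)$.

1. Draw $x$ within total variation distance $\delta_0$ of $\Pi$. Independently, let $y$ be the absolute value of a standard Gaussian.
2. For $i=1,\dots,n$, replace $y$ by $2y$ and then update $(x,y)$ by Algorithm 2. Use the potential $U(x)+y^2/2$, the set $\mathcal K_{\eta_i}$, mass bound $p/2$, warmness $(p\delta_0)^{-3}$ and tolerance $\delta_0$.
3. Return $x$ if $x\in\mathcal X$, and $x^*$ otherwise.

## 4. Theoretical Results

Assumptions 1 and 2 and the choices (3) are in force throughout this section.

### 4.1. Properties of the Markov Chain

We compare two laws of the triple $(z,G,a)$:

- Under $\mathbb P$, it is produced by Steps 1 and 2 of Algorithm 1 from an *unconstrained* point $x\sim\Pi$.
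- Under $\mathbb Q$, its components are independent, with $z\sim\Pi$, $G$ a standard Gaussian matrix and $a\sim\upsilon$.

For measurable $A\subset\mathbb R^d$, put $\Gamma_A=\Gamma_A(z,G)=\upsilon\{a:z+Ga\in A\}$.

**Proposition 1.** *We have $d\mathbb P/d\mathbb Q=W$, and the same holds conditionally on any $a\ne0$. Algorithm 1 is $1/2$-lazy and reversible with respect to $\Pi^*$. For every measurable partition $\mathcal X=A_1\cup A_2$,*

$$\omega(A_1)=\frac1{2\Pi(\mathcal X)}\,\mathbb E_{\mathbb Q}\Big[\frac1{\Gamma_{\mathcal X}}\iint I(z+Ga\in A_1,\ z+Ga'\in A_2)\min(W,W')\,\upsilon(da)\,\upsilon(da')\Big], \tag{5}$$

*where $W'=W(z,G,a')$ and $0/0=0$.*

### 4.2. Mixing Time Bound

Three lemmas give a lower bound on (5). The first shows that the weight is of order one outside a very small event.

**Lemma 1.** *If $c_0$ is a sufficiently small universal constant, then $\mathbb E_{\mathbb P}(W^\lambda\mid a)\le e^\ell$ whenever $0<|a|\le\sqrt h$ and $|\lambda|\le3\ell$. Consequently,*

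$$\mathbb P(W>e\mid a)\le e^{-\ell},\qquad \mathbb Q(W<e^{-1}\mid a)\le e^{-\ell}.$$

The second shows that a random section sees both sides of a partition. It does not involve $d$.

**Lemma 2.** *Let $G$ be a standard Gaussian $d\times q$ matrix and $\sigma$ the uniform law on the unit sphere of $\mathbb R^q$. For measurable $E_1,E_2\subset\mathbb R^d$,*

$$\mathbb E\min_{j=1,2}\sigma\{\theta:G\theta\in E_j\}\ge\frac14\Big\{\min_{j=1,2}\gamma(E_j)-e^{-\ell}\Big\}.$$

The third uses the convexity of $\mathcal X$. Write $\Pi_s=\Pi*\mathcal N(0,s^2I_d)$.

**Lemma 3.** *For $0<s\le m^{-1/2}$ and every measurable partition $\mathcal X=A_1\cup A_2$,*

$$\int\min_{j=1,2}\gamma_{z,s}(A_j)\,\Pi(dz)\ge\frac{s\sqrt m}{16}\min_{j=1,2}\Pi_s(A_j).$$

**Theorem 1.** *For every $\beta$-warm $\mu_0$, Algorithm 1 satisfies*

$$\tau(\varepsilon;\mu_0,\Pi^*)\le K=O\Big\{\kappa(\sqrt{d\ell}+\ell)\log\frac{2\beta}{\varepsilon}\Big\},\qquad \ell=O\Big(\log\frac{2\kappa d\beta}{p\varepsilon}\Big).$$

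**Remark 1.** A ball centred at the minimizer has probability at least $1-d/(mR^2)$, which exceeds $1/2$ under (1). In that setting, Theorem 1 replaces the factor $\kappa d(LR^2)^{3/4}\ge\kappa^{13}d^7$ by $\kappa\sqrt d$. The logarithmic factors in $\beta$ and $1/\varepsilon$ are larger than in (1), but Theorem 3 removes the need for a warm start.

### 4.3. Query Complexity

**Theorem 2.** *From a $\beta$-warm start, the output of Algorithm 2 is within total variation distance $2\varepsilon$ of $\Pi^*$. On every input, the algorithm makes at most $K+1$ first-order queries and $K\ell^{C}$ membership queries.*

**Theorem 3.** *Suppose that a ball $\mathbb B(x^*,r)\subset\mathcal X$ is given, and define $\Lambda$ by (4). The output of Algorithm 3 is within total variation distance $\varepsilon$ of $\Pi^*$. The expected total number of first-order and membership queries is*

$$O\big(\kappa\sqrt d\,\Lambda^{C}\big).$$

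**Remark 2.** Let $\kappa$ be bounded, and let $D$, $1/(r\sqrt m)$ and $1/\varepsilon$ be at most polynomial in $d$. Theorem 3 gives $d^{1/2+o(1)}$ queries whenever $\log(1/p)=d^{o(1)}$. It gives $o(d)$ queries whenever $\log(1/p)\le d^{c}$, for a universal $c>0$. Discarding infeasible draws is already superpolynomial at $p=e^{-\log^2d}$.

**Table 1.** Oracle calls for constrained sampling. In rows marked †, the parameters $L$, $m$ and $r$ are treated as constants.

| Algorithm | Sets | Access to $\mathcal X$ | Calls |
|---|---|---|---|
| MALA with rejection [1] | balls satisfying (1) | membership | $\tilde O\{\kappa d(LR^2)^{3/4}\}$ |
| Moreau–Yosida MALA [1] † | convex bodies | projection | $\tilde O(d^3\varepsilon^{-2})$ |
| Proximal gradient sampler [7] | convex | restricted Gaussian draws | $\tilde O(\kappa\sqrt d)$ |
| Warm-start samplers [8–10] † | convex | membership | $\tilde O(d^2)$ |
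| Sampler of [15], discarding infeasible draws | any | membership | $\tilde O(\kappa d^{1/5}/p)$ |
| Algorithm 3 | convex | membership | $\tilde O\{\kappa\sqrt d\,\log^C(2/p)\}$ |

No sharper analysis of the chain in [1] can give a polylogarithmic dependence on $1/p$.

**Proposition 2.** *Let $d\ge2$, $U(x)=|x|^2/2$ and $\mathcal X=\{|x_1|\le w\}$ with $0<w\le1$, so that $\Pi(\mathcal X)\ge w/3$. There is a $2$-warm $\mu_0$ from which MALA with rejection has $\tau(1/4;\mu_0,\Pi^*)\ge1/(8w)$ for every step size.*

## 5. Discussion and Conclusions

Drawing the second half of a Langevin proposal from a random section gives square-root dimension dependence on every convex set, at a cost polynomial in $\log(1/p)$. No projection, separating hyperplane or $d$-dimensional rounding is needed.

The gain has limits at both ends. For constant $p$, it is cheaper to discard infeasible draws from the samplers of [15,16]. When $\log(1/p)$ is comparable to $d$, our bound remains polynomial but does not improve on [8–10]. We have not optimized the exponent $C$ or the numerical constants, and we make no claim about practical performance. We do not know whether $\sqrt d$ membership queries are necessary when $\log(1/p)=d^{o(1)}$.

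## Appendix A. Some Basic Facts

**Fact A1** ([22], Corollary 1.5). Consider a $1/2$-lazy reversible chain with atomless stationary law $\Pi^*$. Let $0<\zeta<1/2$, and suppose that $\omega(A)\ge\Phi\{\Pi^*(A)-\zeta\}$ whenever $\zeta<\Pi^*(A)\le1/2$, where $0<\Phi\le1$. For every $\beta$-warm $\mu_0$,

$$\|\mu_0\mathcal T^k-\Pi^*\|_{\rm TV}\le\beta\zeta+\beta(1-\Phi^2/2)^k.$$

**Fact A2** ([24], Lemma 16). If $\nu$ is $m$-strongly log-concave and $S_1,S_2,S_3$ partition $\mathbb R^d$, then

$$\nu(S_3)\ge\tfrac12\sqrt m\,\mathrm{dist}(S_1,S_2)\min\{\nu(S_1),\nu(S_2)\}.$$

**Fact A3** (Gaussian hypercontractivity [25]). Let $X,Y$ be jointly Gaussian, each with law $\gamma$, with cross-covariance $tI_d$. Then $\Pr(X\in E,\,Y\in E)\le\gamma(E)^{2/(1+|t|)}$ for every measurable $E$.

**Fact A4** (Prékopa and Brascamp–Lieb inequalities [26]). For a convex set $\mathcal X$ of positive volume, $z\mapsto\gamma_{z,s}(\mathcal X)$ is log-concave. The covariance of $\gamma_{z,s}(\cdot\mid\mathcal X)$ is at most $s^2I_d$.

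**Fact A5** (ellipsoidal rounding [27], followed by hit-and-run [19]). Let $q\ge2$ and $\rho,\delta\in(0,1)$. Suppose that a convex body $\mathcal S\subset\mathbb R^q$ is given by a membership oracle and by balls $\mathbb B(a,\rho t)\subset\mathcal S\subset\mathbb B(a,2t)$. A point within total variation distance $\delta$ of the uniform law on $\mathcal S$ can be generated with at most $[q\log\{4/(\rho\delta)\}]^C$ queries.

**Fact A6** ([13,14]). Under Assumption 1, given the minimizer of $U$, a point within total variation distance $\delta$ of $\Pi$ can be generated with $O\{\kappa\sqrt d\log^C(2\kappa d/\delta)\}$ expected first-order queries.

## Appendix B. Proofs

### B.1. Proof of Proposition 1

Fix $a\ne0$, and put $s=|a|$ and $v=Ga/s$. Under both laws, $G(I_q-aa^{\rm T}/s^2)$ has the same Gaussian distribution and is independent of $(z,v)$. It therefore suffices to compare the laws of $(z,v)$.

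Let $\varphi$ be the density of $\gamma$. Under $\mathbb Q$, the pair has density $\pi(z)\varphi(v)$. Under $\mathbb P$, we have $v=s\nabla U(x)-\xi$ and $z=x-sv$. The map $(x,\xi)\mapsto(z,v)$ preserves Lebesgue measure, so the pair has density $\pi(x)\varphi\{v-s\nabla U(x)\}$ with $x=z+sv$. The ratio of the two densities is (2).

If $x\sim\Pi^*$, then $(z,G,a)$ has density $W\,I(a\in\mathcal S)/\Pi(\mathcal X)$ with respect to $\mathbb Q$. In particular, $\mathcal S$ has positive volume almost surely. The proposal $a'$ has density $I(a'\in\mathcal S)/\Gamma_{\mathcal X}$ with respect to $\upsilon$.

Since $W\min(1,W'/W)=\min(W,W')$, the stationary probability of an accepted move from $A_1$ to $A_2$ is the right side of (5). This holds for any measurable $A_1,A_2\subset\mathcal X$, and the expression is symmetric in them. Every other outcome leaves the state unchanged, so the chain is reversible. ∎

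### B.2. Proof of Lemma 1

Rescale space so that $L=1$, which does not change $W$. Then $s=|a|\le1$. Under $\mathbb P(\cdot\mid a)$, we have $z=x+s\xi-s^2\nabla U(x)$ with $(x,\xi)\sim\Pi\otimes\gamma$.

Let $(x_t,v_t)$ solve $\dot x_t=v_t$, $\dot v_t=-\nabla U(x_t)$, starting from $(x,\xi)$. This flow preserves $\Pi\otimes\gamma$. Define

$$g_t=\nabla U(x_t),\quad H_t=\nabla^2U(x_t),\quad \chi_t=v_t^{\rm T}H_tv_t-|g_t|^2,\quad \psi_t=g_t^{\rm T}H_tv_t,\quad N^2=|g_0|^2+|v_0|^2.$$

*Step 1: expansion of the weight.* Since $0\preceq H_t\preceq I_d$,

$$\frac{d}{dt}\big(|g_t|^2+|v_t|^2\big)=2g_t^{\rm T}(H_t-I_d)v_t\le|g_t|^2+|v_t|^2.$$

Thus $|g_t|,|v_t|\le2N$ on $[0,s]$. For $t,u\in[0,s]$, it follows that

$$g_t=g_u+O(sN),\qquad v_t=v_u-(t-u)g_u+O(s^2N).$$

Consequently, for every $u\in[0,s]$,

$$z-x_s=-s^2g_0+\int_0^s(s-t)g_t\,dt=-\frac{s^2}2g_u+O(s^3N). \tag{A1}$$

Put $\Psi(y)=U(y)-U(x)-g_0^{\rm T}(y-x)$, so that $\log W=\Psi(z)-s^2|g_0|^2/2$. Smoothness, (A1) and the identity $g_s-g_0=\int_0^sH_uv_u\,du$ give

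$$\Psi(z)-\Psi(x_s)=(g_s-g_0)^{\rm T}(z-x_s)+O(s^4N^2)=-\frac{s^2}2\int_0^s\psi_u\,du+O(s^4N^2).$$

Next, $\Psi(x_s)=\int_0^s(g_t-g_0)^{\rm T}v_t\,dt$, and hence

$$\Psi(x_s)=\int_0^s\!\!\int_0^tv_t^{\rm T}H_uv_u\,du\,dt=\int_0^s\Big\{(s-u)\,v_u^{\rm T}H_uv_u-\frac{(s-u)^2}2\psi_u\Big\}du+O(s^4N^2).$$

Finally, $\frac d{du}|g_u|^2=2\psi_u$, so integration by parts yields

$$\frac{s^2}2|g_0|^2=\int_0^s\big\{(s-u)|g_u|^2-(s-u)^2\psi_u\big\}\,du.$$

Combining the three identities,

$$\log W=\int_0^s(s-u)\chi_u\,du-\frac12\int_0^s\{s^2-(s-u)^2\}\psi_u\,du+O(s^4N^2). \tag{A2}$$

*Step 2: moments at a fixed time.* We drop the time index. Smoothness gives $U(x-y)\le U(x)-g^{\rm T}y+|y|^2/2$. Exponentiating and integrating over $x$ shows that $\mathbb Ee^{y^{\rm T}g}\le e^{|y|^2/2}$. Averaging over $y\sim\mathcal N(0,2\theta I_d)$, we obtain, for $0\le\theta\le1/4$,

$$\mathbb Ee^{\theta|g|^2}\le(1-2\theta)^{-d/2}\le e^{2\theta d},\qquad \mathbb Ee^{\theta N^2}\le e^{4\theta d}. \tag{A3}$$

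Now let $|\theta|\le1/4$. The map $x\mapsto x+2\theta\nabla U(x)$ is a $C^1$ diffeomorphism of $\mathbb R^d$. A change of variables, smoothness and the bound $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ give

$$1=\mathbb E\big[e^{U(x)-U(x+2\theta g)}\det(I_d+2\theta H)\big]\ge\mathbb E\exp\big\{2\theta(\operatorname{tr}H-|g|^2)-2\theta^2|g|^2-4\theta^2d\big\}.$$

By the Cauchy–Schwarz inequality and (A3), $\mathbb Ee^{\theta(\operatorname{tr}H-|g|^2)}\le e^{4\theta^2d}$.

Conditionally on $x$, integration over the Gaussian vector $v$ gives

$$\mathbb E(e^{\theta v^{\rm T}Hv}\mid x)=\det(I_d-2\theta H)^{-1/2}\le e^{\theta\operatorname{tr}H+2\theta^2d},\qquad \mathbb E(e^{\theta\psi}\mid x)\le e^{\theta^2|g|^2/2}.$$

Therefore

$$\mathbb Ee^{\theta\chi}\le e^{6\theta^2d},\qquad \mathbb Ee^{\theta\psi}\le e^{\theta^2d}\qquad(|\theta|\le1/4). \tag{A4}$$

*Step 3: conclusion.* The weights $s-u$ and $\{s^2-(s-u)^2\}/2$ in (A2) are nonnegative, with integrals $s^2/2$ and $s^3/3$. Hölder's inequality, Jensen's inequality in time and stationarity give

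$$\big\{\mathbb E_{\mathbb P}(W^\lambda\mid a)\big\}^3\le\mathbb Ee^{3\lambda s^2\chi/2}\cdot\mathbb Ee^{-\lambda s^3\psi}\cdot\mathbb Ee^{C|\lambda|s^4N^2}.$$

For $|\lambda|\le3\ell$, the choice of $h$ ensures that $|\lambda|s^2\le3c_0$ and $s^4d\le c_0^2/\ell$. For small $c_0$, the bounds (A3) and (A4) apply. Since $\ell\ge1$, they give

$$\log\mathbb E_{\mathbb P}(W^\lambda\mid a)\le C(\lambda^2+|\lambda|)s^4d\le12Cc_0^2\,\ell\le\ell.$$

Markov's inequality with $\lambda=2\ell$ proves the first tail bound. For the second,

$$\mathbb Q(W<e^{-1}\mid a)\le e^{-2\ell}\,\mathbb E_{\mathbb Q}(W^{-2\ell}\mid a)=e^{-2\ell}\,\mathbb E_{\mathbb P}(W^{-2\ell-1}\mid a)\le e^{-\ell}.\qquad∎$$

### B.3. Proof of Lemma 2

We may assume that $\gamma(E_j)\ge e^{-\ell}$ for both $j$. Put $Y_j=\sigma\{\theta:G\theta\in E_j\}$, so that $\mathbb EY_j=\gamma(E_j)$.

Let $\theta,\theta'\sim\sigma$ be independent, and put $t=\theta^{\rm T}\theta'$. Given $\theta$ and $\theta'$, the vectors $G\theta$ and $G\theta'$ are standard Gaussian with cross-covariance $tI_d$. Fact A3 and the inequality $2/(1+|t|)\ge2-2|t|$ give

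$$\mathbb EY_j^2\le\gamma(E_j)^2\,\mathbb Ee^{2\ell|t|}.$$

The variable $t$ is distributed as one coordinate of a uniform unit vector. Hence $\mathbb Et^2=1/q$ and $\mathbb Ee^{ut}\le e^{u^2/(2q)}$. Using $e^y-1\le ye^y$, the Cauchy–Schwarz inequality and $q\ge2500\ell^2$,

$$\mathbb Ee^{2\ell|t|}-1\le\frac{2\ell}{\sqrt q}\big(2e^{8\ell^2/q}\big)^{1/2}\le\frac1{16}.$$

By Chebyshev's inequality, $Y_j\ge\gamma(E_j)/2$ with probability at least $3/4$. Both events hold with probability at least $1/2$, which proves the lemma. ∎

### B.4. Proof of Lemma 3

Let $\nu$ have density $\pi(z)\gamma_{z,s}(\mathcal X)/\Pi_s(\mathcal X)$. By Fact A4, it is $m$-strongly log-concave. Define

$$f(z)=\gamma_{z,s}(A_1\mid\mathcal X),\qquad \alpha=\int f\,d\nu=\frac{\Pi_s(A_1)}{\Pi_s(\mathcal X)},\qquad J=\int\min(f,1-f)\,d\nu.$$

The claim is equivalent to $J\ge s\sqrt m\min(\alpha,1-\alpha)/16$.

For $X\sim\gamma_{z,s}(\cdot\mid\mathcal X)$, we have $\nabla f(z)=s^{-2}\operatorname{Cov}\{I(X\in A_1),X\}$. Fact A4 and the Cauchy–Schwarz inequality give $|\nabla f|\le1/(2s)$. Thus $S_1=\{f\ge3/4\}$ and $S_2=\{f\le1/4\}$ are at distance at least $s$.

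Outside $S_1$, we have $\min(f,1-f)\ge f/3$. If $\nu(S_1)\le\alpha/2$, it follows that $J\ge\alpha/6$. In the same way, $\nu(S_2)\le(1-\alpha)/2$ implies $J\ge(1-\alpha)/6$. Either bound suffices because $s\sqrt m\le1$.

In the remaining case, apply Fact A2 with $S_3=\{1/4<f<3/4\}$:

$$J\ge\frac{\nu(S_3)}4\ge\frac{s\sqrt m}{16}\min(\alpha,1-\alpha).\qquad∎$$

### B.5. Proof of Theorem 1

Let $\mathcal X=A_1\cup A_2$ be a partition with $\Pi^*(A_1)\le1/2$. Put $B(z,G)=\upsilon\{a:W(z,G,a)<e^{-1}\}$. Lemma 1 gives $\mathbb E_{\mathbb Q}B\le e^{-\ell}$.

After discarding the pairs for which $W$ or $W'$ is below $e^{-1}$, the double integral in (5) is at least

$$e^{-1}\big\{\Gamma_{A_1}\Gamma_{A_2}-B(\Gamma_{A_1}+\Gamma_{A_2})\big\}.$$

Since $\Gamma_{\mathcal X}=\Gamma_{A_1}+\Gamma_{A_2}$, we obtain

$$\Pi(\mathcal X)\,\omega(A_1)\ge\frac1{2e}\Big\{\frac12\,\mathbb E_{\mathbb Q}\min_j\Gamma_{A_j}-e^{-\ell}\Big\}. \tag{A5}$$

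Write $a=s\theta$, where $s=|a|$ and $\theta\sim\sigma$ are independent. Then $\Gamma_{A_j}$ is the average over $s$ of $\sigma\{\theta:G\theta\in(A_j-z)/s\}$. A minimum of averages is at least the average of the minima. Lemmas 2 and 3 therefore give

$$\mathbb E_{\mathbb Q}\min_j\Gamma_{A_j}\ge\frac14\,\mathbb E_s\Big[\frac{s\sqrt m}{16}\min_j\Pi_s(A_j)-e^{-\ell}\Big].$$

Given $a$, the point $z+Ga$ has law $\Pi$ under $\mathbb P$ and law $\Pi_s$ under $\mathbb Q$. Splitting according to whether $W\le e$ and using Lemma 1, we get $\Pi(A_j)\le e\,\Pi_s(A_j)+e^{-\ell}$. Also $\mathbb Es\ge\sqrt h/2$ and $mh\le1$. Hence

$$\mathbb E_{\mathbb Q}\min_j\Gamma_{A_j}\ge\frac{\sqrt{mh}}{128e}\,\Pi(A_1)-\frac{e^{-\ell}}2.$$

Substituting into (A5), and using $512e^2<4000$ and $\Pi(\mathcal X)\ge p$,

$$\omega(A_1)\ge\Phi\,\Pi^*(A_1)-\frac{e^{-\ell}}p,\qquad \Phi=\frac{\sqrt{mh}}{4000}.$$

Set $\zeta=\varepsilon/(2\beta)$. We have $e^{\ell}\ge\sqrt\ell\,e^{\ell/2}$ and $mh\ge c_0/(2\kappa d\ell)$, so (3) gives

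$$\frac{e^{-\ell}}p\le\frac{\varepsilon\sqrt{c_0}}{12000\,\kappa d\beta\sqrt\ell}\le\Phi\zeta.$$

Fact A1 now bounds the error after $K$ steps by $\varepsilon/2+\beta e^{-K\Phi^2/2}\le\varepsilon$. ∎

### B.6. Proof of Theorem 2

Let $E$ be the event that $a\in\mathcal S$ but $\mathbb B(a,\rho\sqrt h)\not\subset\mathcal S$. The inner parallel bodies of $\mathcal S$ are convex subsets of $\mathbb B(0,\sqrt h)$, so their surface areas are at most that of the ball. The coarea formula then gives $\mathbb Q(E\mid z,G)\le q\rho$. By Lemma 1,

$$\mathbb P(E)\le(\mathbb E_{\mathbb Q}W^2)^{1/2}\,\mathbb Q(E)^{1/2}=(\mathbb E_{\mathbb P}W)^{1/2}\,\mathbb Q(E)^{1/2}\le(e^\ell q\rho)^{1/2}=\frac{p\delta}\beta.$$

Every iterate of the exact chain has law at most $\beta\Pi^*\le(\beta/p)\Pi$. At each of its steps, $E$ therefore has probability at most $\delta$.

Couple Algorithms 1 and 2 until they first disagree. Outside $E$, the hypothesis of Fact A5 holds, so the two proposals can be made equal with probability at least $1-\delta$. The probability of any disagreement is at most $2K\delta=\varepsilon$. Together with Theorem 1, this gives total error at most $2\varepsilon$.

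Finally, $q=O(\ell^2)$ and $\log\{4/(\rho\delta)\}=O(\ell)$. Each step thus uses at most $\ell^C$ membership queries. ∎

### B.7. Proof of Theorem 3

We work in units where $m=1$. Let $\bar\Pi=\Pi\otimes\mathcal N(0,1)$, $p_i=\bar\Pi(\mathcal K_{\eta_i})$ and $\nu_i=\bar\Pi(\cdot\mid\mathcal K_{\eta_i})$. The sets $\mathcal K_{\eta_i}$ decrease in $i$ and contain $\mathcal X\times[0,\infty)$. Therefore

$$p_i\ge p_{i+1}\ge p/2,\qquad \nu_i(y>b)\le e^{-b^2/2}/p=\delta_0. \tag{A6}$$

*Initialization.* Gradient descent from $x^*$ finds $x_0$ with $|\nabla U(x_0)|\le\delta_0$ in $O(\kappa\Lambda)$ queries. The potential $U(x)-\nabla U(x_0)^{\rm T}x$ has minimizer $x_0$. By the log-Sobolev and Pinsker inequalities, its Gibbs law is within $\delta_0/2$ of $\Pi$. Fact A6 therefore implements Step 1 with $O(\kappa\sqrt d\,\Lambda^C)$ expected queries.

Strong convexity gives $\mathbb E_\Pi|x-x^*|\le\sqrt d+|\nabla U(x^*)|\le2D$. A pair $(x,y)$ lies in $\mathcal K_{\eta_0}$ if $y>\delta_0$ and $|x-x^*|\le r\eta_0\delta_0$. Under $\bar\Pi(\cdot\mid y\ge0)$, each of these conditions fails with probability at most $\delta_0$. The initial pair is thus within $3\delta_0$ of $\nu_0$.

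*One phase.* The map $(x,y)\mapsto(x,2y)$ sends $\mathcal K_{\eta_i}$ onto $\mathcal K_{\eta_{i+1}}$. At the point $(x,2y)$, the image of $\nu_i$ has density

$$\frac{p_{i+1}}{2p_i}\,e^{3y^2/2}$$

with respect to $\nu_{i+1}$. By (A6), conditioning on $y\le b$ changes this image by at most $\delta_0$ in total variation. The conditioned law has density at most

$$\frac{e^{3b^2/2}}{2(1-\delta_0)}\le(p\delta_0)^{-3},$$

so it has the warmness used in Algorithm 3.

The lifted potential satisfies Assumption 1 with condition number $\kappa$, and $\mathcal K_{\eta_{i+1}}$ satisfies Assumption 2 with mass bound $p/2$. Theorem 2 therefore applies. Since Markov kernels do not increase total variation, each phase adds at most $3\delta_0$ to the error.

*The last phase.* For $t\ge1$, let $\mathcal X_t=x^*+t(\mathcal X-x^*)$. Convexity and $U(x^*)-\min U\le|\nabla U(x^*)|^2/2$ give

$$U\Big(x^*+\frac{x-x^*}t\Big)\le U(x)+\Big(1-\frac1t\Big)\frac{|\nabla U(x^*)|^2}2.$$

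A change of variables and the inequality $1-1/t\le\log t$ yield $\Pi(\mathcal X)\ge t^{-D}\Pi(\mathcal X_t)$.

Under $\nu_n$ and given $y$, the point $x$ has law $\Pi(\cdot\mid\mathcal X_{1+\eta_ny})$. For $y\le b$, it lies outside $\mathcal X$ with probability at most $D\eta_nb\le\delta_0$. With (A6), this gives $\nu_n(x\notin\mathcal X)\le2\delta_0$. Conditionally on $x\in\mathcal X$, its law is exactly $\Pi^*$.

*Totals.* The final error is at most $(3n+5)\delta_0$. Each of $D$, $1+1/r$ and $1/p$ is at most $1/\delta_0$, so $n=O\{\log(1/\delta_0)\}$. For small $c_1$, the error is therefore at most $\sqrt{\delta_0}\le\varepsilon$.

There are $O(\Lambda)$ phases, and $\ell=O(\Lambda)$ in each. Theorem 2 gives the stated query bound. ∎

### B.8. Proof of Proposition 2

Take $A=\{x\in\mathcal X:x_2>0\}$ and $\mu_0=\Pi^*(\cdot\mid A)$. The proposal is $y=(1-h)x+\sqrt{2h}\,\xi$. The coordinates are independent under $\Pi^*$, so

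$$\omega(A)\le\Pr(|y_1|\le w)\,\Pr(x_2>0\ge y_2)\le\frac w{\sqrt h}\,\Pr(x_2>0\ge y_2).$$

For $h\ge1/2$, the last probability is at most $1/2\le\sqrt h$. For $h<1/2$, the event requires $0<x_2\le2\sqrt{2h}\,|\xi_2|$, which has probability at most $\sqrt h$. Hence $\omega(A)\le w$ for every $h$.

Every iterate is $2$-warm, so $\mu_0\mathcal T^k(A^c)\le2kw$. Since $\Pi^*(A^c)=1/2$, an error of at most $1/4$ requires $k\ge1/(8w)$. ∎
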